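# Scale-Free Hierarchies as Nash Equilibria of a Navigation Game with Chosen Popularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal navigable networks on hyperbolic point sets resemble real networks, but their hubs are put in by hand, through the radial distribution of the points. Here we let the players choose. Each of $N$ identical players selects a popularity tier, which fixes its radial coordinate up to a bounded random error, and is then placed at random on a flat $d$-dimensional torus. It buys the cheapest links that make greedy routing succeed, paying $\ell^s$ for a link of length $\ell$, where $0<s<d$. It also pays a fixed fee per tier, and earns a fixed amount from every node to which it is the closest player of at least its own tier. We prove that, for large $N$, every Nash equilibrium, pure or mixed, reproduces the exponential radial law of hyperbolic network models up to constant factors. In expectation, the network has a power-law degree tail with exponent $\gamma=2+s/d$, bounded average degree and nonvanishing clustering. With high probability, all greedy routes have $O(\log^3N)$ hops. If $d\ge2$ and links are paid for per unit length, then $\gamma=2+1/d$, whatever the fee and the earnings.

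---

Many real networks can be navigated without a map: a message arrives if each node hands it to the neighbour that looks closest to the destination [1, 2]. The same networks tend to be sparse, clustered and scale-free, with degree exponents between 2 and 3. Latent hyperbolic geometry accounts for these properties together [3, 4]. Can the need to navigate be their cause?

Gulyás, Bíró, Kőrösi, Rétvári and Krioukov [5] made this question precise with the Network Navigation Game (NNG), in which every node buys as few links as it needs to route greedily to all others. They sprinkled the nodes over a hyperbolic disk with radial density proportional to $e^{\alpha r}$. Approximate calculations and simulations then gave clustered equilibria with degree exponent $2\alpha+1$. On Euclidean points they found no fat tails. The hubs therefore come from the sprinkling, and the exponent is an input. Later rigorous work on greedy routing games also takes the positions as given [6, 7], and the analysis of greedy routing in hyperbolic random graphs assumes power-law weights [8].

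Here we show that the sprinkling can itself be the outcome of a game. We add one move to the NNG: before links are bought, identical players decide how popular to be. Popularity attracts paying customers, but it also increases the wiring that navigability demands. In every equilibrium these two effects sort the players into an exponential hierarchy, and they fix its exponent.

Other routes from incentives to network structure are known. Optimisation can produce broad degree distributions in growing networks [4, 9, 10], where nodes differ in their arrival times. Games on lattices can produce navigable small worlds [11, 12], with payoffs that reward reciprocity or closeness. The nearest economic idea is free entry in central place theory, which gives power-law city sizes from an assumed heterogeneity of goods [13]. We know of no earlier theorem that derives the hyperbolic radial law from the incentives of identical players.

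## 1 Results

**Game definition.** Fix an integer $d\ge1$, a cost exponent $0<s<d$, and prices $\beta,f>0$. The similarity space is the flat $d$-dimensional torus of side $L=N^{1/d}$. The $N$ players go through three stages.

1. Each player $u$ chooses a *tier* $j_u\in\{0,1,2,\dots\}$, possibly at random, independently of the others.
2. Each player receives a uniform position $x_u$ and a *popularity* $y_u=2^{j_u+U_u}$, with $U_u$ uniform on $[0,1)$. These draws are independent and become public.
3. Each player buys directed links. The link $u\to v$ costs $|x_u-x_v|^s$. As in the NNG, a player's cost is infinite unless it can route greedily to everyone.

Routing follows the usual trade-off between popularity and similarity. The *remoteness* of player $v$ from a point $x$ is
$$\varphi_v(x)=\frac{|x-x_v|}{y_v}.$$
We identify players with their positions, and call $v$ *closer* to $t$ than $u$ if $\varphi_v(t)<\varphi_u(t)$. A message for $t$ moves to the neighbour closest to $t$, and fails if no neighbour is closer than its current holder.

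This is hyperbolic routing in the sparse limit. If $u$ is placed at $(x_u,\varepsilon y_u^2)$ in the upper half-space, the hyperbolic distance from $u$ to $t$ is
$$2\ln\frac{|x_u-x_t|}{\varepsilon\, y_uy_t}+o(1)\qquad(\varepsilon\to0).$$
In the notation of [5], the radial coordinate is $r=R-2\ln y$. Choosing a tier thus means choosing a shell of thickness $2\ln2$.

Revenue comes from serving as a point of access. Player $v$ is a *gateway* of $t\ne v$ if it is the closest to $t$ among the players other than $t$ whose tier is at least $j_v$. We then call $t$ a *customer* of $v$. The gateways of $t$, read from the top tier downwards, get successively closer to $t$. They play the role of the landmarks in the compact routing scheme of Thorup and Zwick [14]. The payoff is
$$\pi_u=\beta\cdot\#\{\text{customers of }u\}-W_u-f\,j_u,$$
where $W_u$ is the cost of $u$'s links. A player's own gateways do not depend on its choices, so any payments it makes to them can be ignored.

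**Nash equilibria of the game.** The link stage almost surely has a unique equilibrium: each player solves a weighted version of the set cover problem of [5]. What remains is a game of tier choice with expected payoffs. It has a Nash equilibrium, and even a symmetric one (Appendix 1). Our results concern all its equilibria, including asymmetric ones.

In both theorems, the constants $c,C,N_0>0$ and the implied constants depend only on $d,s,\beta,f$.

**Theorem 1 (the radial law).** *Let $0<s<d$ and $N\ge N_0$. In any Nash equilibrium, the expected fraction $P_j$ of players in tier $j$ or higher satisfies*
$$c\,2^{-j(d+s)}\le P_j\le C\,2^{-j(d+s)}\qquad\text{whenever }2^{j(d+s)}\le cN .$$
*The upper bound holds for all $j$, and no player uses a tier with $2^{j(d+s)}>CN$.*

In radial coordinates, the fraction of players within radius $r$ is of order $e^{\alpha(r-R)}$, with $\alpha=(d+s)/2$. This holds out from a radius that contains boundedly many players in expectation. For $d=1$ it is the cumulative law postulated in [5], up to constant factors, with $\alpha=(1+s)/2$ now determined by the game.

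**Structural properties of equilibrium networks.** The hierarchy brings with it the familiar features of complex networks.

**Theorem 2 (the network).** *Let $0<s<d$ and $N\ge N_0$. In any Nash equilibrium the following hold.*

*(a) The expected average degree is at most $C$. For $1\le k\le cN^{d/(d+s)}$, the expected fraction of players of degree at least $k$ lies between $ck^{-1-s/d}$ and $Ck^{-1-s/d}$. This is true both of out-degrees and of degrees in the underlying undirected graph.*

*(b) For $1\le\ell\le cN^{1/(d+s)}$, the expected number of links per player of length at least $\ell$ lies between $c\,\ell^{-s}$ and $C\ell^{-s}\ln(2\ell)$.*

*(c) The expected average local clustering coefficient of the undirected graph is at least $c$.*

*(d) With probability $1-O(1/N)$, every directed path that gets closer to its destination at each step has $O(\log^3N)$ hops. In particular, this bounds all greedy routes and the diameter.*

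Part (a) says that the degree exponent is
$$\gamma=2+\frac sd .$$
As $s$ ranges over $(0,d)$, it sweeps out the interval $(2,3)$. When links are paid for per unit length, $\gamma=5/2$ in the plane and $\gamma=7/3$ in three dimensions. The value $\gamma=2$ singled out in [5] is the limit as the link price becomes independent of length.

**Where the exponent comes from.** The following heuristic guides the proof. A player of tier $j$ is the closest player to about $2^{jd}$ others, and must link to each of them directly. These links have length about $2^j$, so they cost about $2^{j(d+s)}$. The players of tier $j$ share at most $N$ customers. They lose money if their density is much larger than $2^{-j(d+s)}$, and they attract entrants if it is much smaller.

Two things make this hard to prove. Popularity is relative, so the cost of a tier depends on the whole unknown distribution of the other tiers. Moreover, an entrant must be able to navigate to everyone. If some tiers are missing, it needs either very many links to minor players or a very long link to a major one. A gap in the hierarchy could therefore deter the entry that would fill it.

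We first show that tiers cannot be overcrowded (Appendices 2 and 3). We then build a cheap set of links for an entrant against an arbitrary population (Appendix 4). Finally we consider the tier at which the shortage of hubs is worst. The shortage makes the higher tiers more expensive, and hence rarer, and this keeps the entrant's long link affordable (Appendix 5). Appendices 6–8 prove Theorem 2.

## 2 Discussion

The game assumes a rule for comparing remoteness, and a market in which popularity has value. It assumes nothing about how popularity is distributed: the rules allow all players to sit in one shell. Its chance moves change a popularity by less than a factor of 2. The exponential filling of hyperbolic space, the hubs and the exponent all result from the players' choices.

The prices $\beta$ and $f$ affect only the constants. The fee is needed because multiplying all popularities by a common factor changes no routing decision. The revenue rule can be varied too. The proofs apply unchanged to any revenue that does not depend on the links and lies between fixed positive multiples of the number of customers.

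For $s=1<d$, the exponents agree with two critical values found elsewhere. Deijfen [15] showed that a stationary graph on a Poisson process with i.i.d. degrees can have finite mean edge length per vertex exactly when the degree has a finite moment of order $1+1/d$. The equilibrium tail lies on this boundary. Also, up to its logarithm, part (b) is the length distribution of a lattice whose shortcuts have probability proportional to $\ell^{-(d+1)}$. Li et al. [16] reported this exponent as optimal for transport under a wiring budget. Here no planner imposes either value.

The results have limits. Revenue is defined by the gateway relation, and we prove nothing about payments for each forwarded message. Players choose their tiers before they learn their positions. The constants are not explicit, and they need not be uniform as $s$ tends to $0$ or $d$. In particular, the constant link price of [5] is not covered. We do not study whether any dynamics reaches equilibrium, and we have not tested the formula for $\gamma$ on data.

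## 3 Methods

**Notation.** Put
$$\sigma=s/d\in(0,1),\qquad w_j=2^{jd},$$
and let $\Delta=\sqrt d\,L/2$ be the diameter of the torus. We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $d,s,\beta,f$, and $a\asymp b$ if this holds in both directions. Unnumbered constants may change from line to line, and $N$ is large.

From Appendix 2 on, an equilibrium is fixed. Let $p_j$ be the expected fraction of players in tier $j$. Tier $j$ is *occupied* if $p_j>0$. The symbol $\mathbb E_{u,j}$ denotes expectation when $u$ plays tier $j$ and the others follow their equilibrium strategies. Let $F_i(\mu)$ be the expected number of players $v$ with $j_v\ge i$ and $\varphi_v(x)\le\mu$. By translation invariance it does not depend on $x$.

**Elementary estimates.** We often use
$$\varphi_v(x)\le\varphi_v(x')+\frac{|x-x'|}{y_v},\qquad \mathbb P\big(\varphi_v(x)\le\mu\mid y_v\big)\asymp\min\Big\{1,\frac{(y_v\mu)^d}{N}\Big\}.$$
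If independent events have probabilities summing to $F$, then the probability that none occurs lies between $1-F$ and $e^{-F}$. The only external game-theoretic result we need is Nash's theorem that a finite symmetric game has a symmetric mixed equilibrium [17].

## Appendix 1 - The link stage and existence of equilibria

Say that $v$ *covers* $t$ for $u$ if $\varphi_v(t)<\varphi_u(t)$. A *cover* for $u$ is a set of players that between them cover all $t\ne u$. Each $t$ covers itself, so covers exist.

The following reduction is that of [5]. A player can secure a finite cost by linking to everyone. In an equilibrium of the link stage, therefore, everyone's links form a cover. When the others play covers, every cover for $u$ delivers all of $u$'s messages, because remoteness decreases at each step. The equilibria of this stage are thus the profiles of cheapest covers. Distinct sets almost surely have distinct costs, so the cheapest cover is unique.

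Tier $j$ pays at most $\beta N-fj$, and tier 0 pays at least $-N\Delta^s$. All sufficiently high tiers are therefore strictly dominated by tier 0. The remaining game is finite and symmetric, and Nash's theorem applies.

## Appendix 2 - A lower bound on wiring

The next lemma extends the frame edges of [5], which correspond to $i=0$.

**Lemma 1.** *Let $u$ play tier $k$. Suppose that $F_i(\mu)\le1/2$, put $h=2^i\mu>0$, and let $4h\le r\le\min\{2^k\mu,L/2\}$. Then the expected number of $u$'s links of length at least $r/4$ is $\gtrsim r^d/\max\{1,h\}^d$. Hence*
$$\mathbb E_{u,k}W_u\gtrsim \frac{r^{d+s}}{\max\{1,h\}^d}.$$

*Proof.* Call a player $t$ *hard* if $r/2\le|t-u|\le r$ and no $v\notin\{u,t\}$ of tier at least $i$ has $\varphi_v(t)\le\mu$. For such a $t$ we have $\varphi_u(t)\le\mu$. A player covering $t$ is therefore $t$ itself or has popularity below $2^i$. In both cases it lies within distance $h$ of $t$, and so at distance at least $r/4$ from $u$.

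Fix $\gtrsim(r/h)^d$ disjoint balls of radius $h/2$ in the annulus $r/2\le|x-u|\le r$. Each has volume $\nu\asymp h^d$. The number $Z$ of hard players in one ball satisfies $\mathbb EZ\ge\nu/4$ and $\mathbb EZ^2\le\nu+\nu^2$. Thus $\mathbb P(Z>0)\gtrsim\min\{1,h^d\}$. One link can serve hard players in only $O(1)$ of the balls, and the claim follows. ∎

## Appendix 3 - Tiers cannot be overcrowded

We first show that every player has a cheap fallback. The stopping rule in the proof adapts Yao's cone construction [18].

**Lemma 2.** *Whatever the others play, $\mathbb E_{u,0}W_u\lesssim1$.*

*Proof.* Condition on $x_u$ and on $U=U_u$. Link $u$ to everyone within distance 1, at expected cost $O(1)$.

Then play rounds $r=1,2,4,\ldots<\Delta$. In round $r$, partition the torus into equal cubes of side $\asymp r$ and diameter at most $r/4$. In each nonempty cube that meets the ball $B(u,2r)$, link to the most popular player other than $u$. This costs $O(r^s)$. It covers every $t$ with $r<|t-u|\le2r$, since the player $v$ chosen in $t$'s cube has $\varphi_v(t)\le r/4<\varphi_u(t)$.

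Stop if each of these $O(1)$ cubes contains a player more popular than $u$. In that case every $t$ with $|t-u|>r$ is covered. Indeed, take the point at distance $r$ from $u$ on a shortest path to $t$. The player $v$ chosen in its cube has $|v-t|<|u-t|$ and $y_v>y_u$.

Every other player is more popular than $u$ with probability at least $1-U$. Round $r$ thus fails to stop with probability $\lesssim e^{-c(1-U)r^d}$. The expected cost is
$$\lesssim 1+\sum_r r^se^{-c(1-U)r^d}\lesssim(1-U)^{-\sigma},$$
which is integrable over $U$ because $\sigma<1$. ∎

**Lemma 3.** *If tier $k$ is occupied and $\mathbb E_{u,k}W_u\ge b\ge0$ for every $u$, then $b+k\lesssim\min\{1/p_k,N\}$.*

*Proof.* A player who uses tier $k$ does at least as well there as in tier 0. By Lemma 2,
$$b+fk\le\beta\,\mathbb E_{u,k}\#\{\text{customers of }u\}+C.$$
Multiply by $\mathbb P(j_u=k)$ and sum over $u$. Each player has at most one gateway in tier $k$, and each gateway has at most $N$ customers. Hence
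$$Np_k(b+fk)\le\beta N\min\{1,Np_k\}+CNp_k .\qquad∎$$

**Proposition 4.** *Every occupied tier $k$ satisfies*
$$p_k\lesssim w_k^{-1-\sigma},\qquad w_k^{1+\sigma}\lesssim N. \tag{1}$$
*Define $\mu_0$ by $F_0(\mu_0)=1/2$. Then $\mu_0\asymp1$, and $2^k\mu_0\le L/2$ for occupied $k$. There is a tier $k_0\lesssim1$ with $p_{k_0}\gtrsim1$, and a player $u^*$ whose expected equilibrium payoff is at most $C$.*

*Proof.* Since $F_0(\mu)\gtrsim\min\{N,\mu^d\}$, we have $\mu_0\lesssim1$. Put $r_k=\min\{2^k\mu_0,L/2\}$. For occupied $k\ge2$, Lemma 1 with $i=0$ and Lemma 3 give
$$r_k^{d+s}\lesssim\min\{1/p_k,N\}. \tag{2}$$
This is trivial for $k\le1$. As $L^{d+s}=N^{1+\sigma}$, it forces $r_k=2^k\mu_0$ for every occupied $k$. Therefore
$$\sum_kp_kr_k^d\asymp F_0(\mu_0)=1/2 .$$
By (2), the terms with $r_k>K$ contribute $\lesssim K^{-s}$. The terms with $r_k<1/K$ contribute at most $K^{-d}$. Taking $K$ to be a large constant, we find a tier $k_0$ with $r_{k_0}\asymp1$ and $p_{k_0}\gtrsim1$. Lemma 3 gives $k_0\lesssim1$. Hence $\mu_0\asymp1$, and (2) becomes (1).

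The total revenue of tier $k_0$ is at most $\beta N$. Some player who uses this tier therefore has expected payoff at most $\beta/p_{k_0}$ there, and this is its equilibrium payoff. ∎

This proves the upper bounds in Theorem 1.

## Appendix 4 - An upper bound on wiring

Let $u$ play tier $j$, and choose $Y\in[2^{j+2},\infty]$. To avoid very long links, we treat all popularities above $Y$ as equal to $Y$. For $0\le i\le j+2$ put
$$\psi_v(x)=\frac{|x-x_v|}{\min\{y_v,Y\}}\ge\varphi_v(x),\qquad \Psi_i(x)=\min\Big\{\frac{L}{2^{j+2}},\ \min_{v\ne u,\ j_v\ge i}\psi_v(x)\Big\}.$$
The law of $\Psi_i(x)$ does not depend on $x$. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

**Lemma 5.** *For $q\in\{1,2\}$, with $\mu$ running over $1,2,4,\dots$,*
$$\|W_u\|_q\lesssim\big\|\min\{L,Y\Psi_{j+2}\}^s\big\|_q+w_j^{1+\sigma}\Big(1+\sum_{i=1}^{j+2}\frac1{w_i}\sum_\mu\mu^s\,\mathbb P(\Psi_i\ge c\mu)^{1/q}\Big).$$

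*Proof.* We construct a cover in three parts.

*Near players.* Link to everyone within distance $2^j$. The cost has norm $\lesssim w_j^{1+\sigma}$.

*One upward link.* Let $z$ minimise $\psi_z(u)$ among the players of tier at least $j+2$, and let $\zeta$ be the minimum. Put $\zeta=\infty$ if there is no such player. If $z$ exists, link to it. Then $\zeta\le\Delta/2^{j+2}$, so the link has length $\lesssim\min\{L,Y\Psi_{j+2}(u)\}$. Since $y_z>2y_u$, we have $\varphi_z(t)<\zeta+\varphi_u(t)/2$. Thus $z$ covers every $t$ with $\varphi_u(t)\ge2\zeta$.

*Intermediate players.* Round $\mu$ deals with the players $t$ such that $2^j\mu<|t-u|\le2^{j+1}\mu$. They have $\varphi_u(t)>\mu/2$. The round is needed only if $\zeta>\mu/4$ and $2^j\mu<\Delta$. Assume both. Then $\Psi_{j+2}(u)\ge c\mu$.

For $0\le i\le j$, fix a maximal $(2^i\mu/8)$-separated subset $\mathcal N_i$ of $B(u,2^{j+1}\mu)$, depending only on $x_u$. It has $\lesssim w_j/w_i$ points. Call $x\in\mathcal N_i$ *served* if some $v\ne u$ of tier at least $i$ has $\psi_v(x)\le\mu/8$, and fix one such server. An unserved point has $\Psi_i(x)\ge c\mu$.

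The server $v$ of $x$ covers each player $t$ of this round within distance $2^i\mu/8$ of $x$, because $\varphi_v(t)\le\mu/4$. It is also near $u$. If $\min\{y_v,Y\}\ge2^{j+4}$, then $v$ would have tier at least $j+2$ and $\psi_v(u)\le\mu/8+\mu/8$, contradicting $\zeta>\mu/4$. Hence $|v-x|\le2^{j+1}\mu$, and a link to $v$ costs $\lesssim w_j^\sigma\mu^s$.

For a player $t$ of this round, let $x_i(t)$ be its nearest point in $\mathcal N_i$. The point $x_0(t)$ is served, since $t$ itself qualifies. Take the largest $i\le j$ for which $x_i(t)$ is served, and link to its server. If $i<j$, charge the link to the unserved point $x_{i+1}(t)$. By separation, each unserved point is charged for $O(1)$ distinct links. The number of links in the round is therefore
$$\lesssim1+\sum_{i=1}^j\#\{\text{unserved points of }\mathcal N_i\}.$$
Apply the triangle inequality for $\|\cdot\|_q$ over all rounds and net points. The leading 1, which is present only when the round is needed, gives the term $i=j+2$. ∎

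## Appendix 5 - Tiers cannot be missing

We use only deviations by the player $u^*$ of Proposition 4. The shortage of hubs is measured by
$$\Lambda_j(x)=\min\Big\{\frac L{2^j},\ \min_{v\ne u^*,\ j_v\ge j}\varphi_v(x)\Big\},$$
whose law does not depend on $x$, and by the normalised moments
$$A_j=\frac{\mathbb E\Lambda_j^d}{w_j^{\sigma}},\qquad \Gamma=\max_{j\ge0}\frac{\mathbb E\Lambda_j^s}{w_j^{\sigma^2}} .$$
Both ratios tend to 0 as $j\to\infty$, so the maximum is attained. We shall prove that $\Gamma\lesssim1$, and may assume that $\Gamma\ge1$.

**The entrant's revenue.** Let $u^*$ play tier $j$. For $t\ne u^*$, define $\Lambda^t$ as $\Lambda_j(t)$ with the player $t$ left out. It is independent of $x_{u^*}$, and $\mathbb E(\Lambda^t)^d\ge\mathbb E\Lambda_j^d$. If $|u^*-t|<2^j\Lambda^t$, then $t$ is a customer of $u^*$. As $2^j\Lambda^t\le L$, this has conditional probability $\gtrsim w_j(\Lambda^t)^d/N$. Summing over $t$ gives
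$$\mathbb E_{u^*,j}\#\{\text{customers of }u^*\}\gtrsim w_j\,\mathbb E\Lambda_j^d=w_j^{1+\sigma}A_j. \tag{3}$$

**The entrant's cost.** Put $\lambda=\|\Lambda_{j+2}\|_d$. Call $Y\ge2^{j+2}$ *admissible* if the expected number of players $v\ne u^*$ with $y_v>Y$ and $\varphi_v(x)\le2^{1/s}\lambda$ is at most $1/4$. The value $Y=\infty$ is admissible.

**Lemma 6.** *If $Y$ is admissible and $i\le j+2$, then $\mathbb E\Psi_i^s\lesssim\min\{\mathbb E\Lambda_i^s,\lambda^s\}$.*

*Proof.* Let $\Phi=\min\{\Lambda_i,L/2^{j+2}\}$ and $b=\|\Phi\|_s$. Since $\Phi\le\Lambda_{j+2}$, we have $b\le\lambda$. It suffices to show that $\mathbb E\Psi_i^s\lesssim b^s$. This is immediate if $2^{1/s}b\ge L/2^{j+2}$.

Otherwise, by Markov's inequality, with probability at least $1/2$ some $v\ne u^*$ of tier at least $i$ has $\varphi_v(x)\le2^{1/s}b$. By admissibility, the expected number of such players with $y_v\le Y$ is at least $1/4$. For them $\psi_v=\varphi_v$.

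Let $G(\mu)$ be the expected number of players $v\ne u^*$ of tier at least $i$ with $\psi_v(x)\le\mu$, and put
$$g=\frac1N\sum_{v\ne u^*}\mathbb E\big[\min\{y_v,Y\}^d;\ j_v\ge i\big].$$
Then $G(\mu)\lesssim g\mu^d$ for all $\mu$, and $G(\mu)\gtrsim g\mu^d$ for $\mu\le\Delta/Y$. The first bound gives $gb^d\gtrsim1$. The second then gives
$$\mathbb P(\Psi_i>\mu)\le e^{-c(\mu/b)^d}\qquad(\mu\le\Delta/Y).$$
If $\Psi_i>\Delta/Y$, no player $v\neq u^*$ of tier at least $i$ has popularity above $Y$, and so $\Psi_i=\Phi$. Integrating the tails proves the lemma. ∎

Apply Lemma 5 with $q=1$. We have $\sum_\mu\mu^s\,\mathbb P(\Psi_i\ge c\mu)\lesssim\mathbb E\Psi_i^s\lesssim\Gamma w_i^{\sigma^2}$, and $\sum_iw_i^{\sigma^2-1}$ converges. Therefore
$$\mathbb E_{u^*,j}W_{u^*}\lesssim\min\{L,Y\lambda\}^s+w_j^{1+\sigma}\Gamma .$$
The deviation to tier $j$ cannot pay $u^*$ more than $C$, and its fee is $\lesssim w_j$. With (3), we obtain for every $j$ and every admissible $Y$
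$$A_j\le C_1\Big(\Gamma+\frac{\min\{L,Y\lambda\}^s}{w_j^{1+\sigma}}\Big). \tag{4}$$

**Proposition 7.** $\Gamma\lesssim1$.

*Proof.* Let the maximum defining $\Gamma$ be attained at tier $i$. Jensen's inequality gives $\Gamma\le A_i^\sigma$. Since $\sigma<1$, it is enough to show that either $\Gamma\lesssim1$ or $A_i\lesssim\Gamma$.

If $w_i\mathbb E\Lambda_i^d\ge2C_1L^s$, then (4) with $Y=\infty$ gives $A_i\le C_1\Gamma+A_i/2$, and we are done. So assume that
$$w_i\,\mathbb E\Lambda_i^d\lesssim L^s. \tag{5}$$

*Step 1: a shortage at tier $i$ thins out the tiers above it.* We claim that
$$p_k\lesssim\frac{w_i^{1-\sigma^2}}{\Gamma}\,w_k^{-1-\sigma}\qquad(k\ge i+2). \tag{6}$$
Let $J$ be the highest occupied tier. We may assume that $J\ge i+2$. Put
$$\kappa=\frac L{2^J},\qquad M=\frac1N\sum_{v\ne u^*}\mathbb E[w_{j_v};\ j_v\ge i],\qquad m=\eta\,(M+\kappa^{-d})^{-1/d}.$$
The player $u^*$ contributes $\lesssim(m/\kappa)^d$ to $F_i(m)$, and the others contribute $\lesssim Mm^d$. Choose the constant $\eta\le1/2$ small enough that $F_i(m)\le1/2$. By (1), $M\lesssim1$ and $\kappa\gtrsim1$, so $m\gtrsim1$. Also $2^Jm\le L/2$.

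For occupied $k\ge i+2$, apply Lemma 1 with $\mu=m$ and $r=2^km$, and then Lemma 3. This gives
$$\frac{w_k^{1+\sigma}m^s}{w_i}\lesssim\min\{1/p_k,N\}. \tag{7}$$
At $k=J$, inequality (7) yields $L^s\lesssim w_i\kappa^{d+s}/m^s$. With (5),
$$\mathbb E\Lambda_i^d\lesssim m^d(\kappa/m)^{d+s}.$$
For $\mu\le\kappa$, every occupied tier has $2^k\mu\le L$. Hence
$$\mathbb P(\Lambda_i>\mu)\le e^{-cM\mu^d}\lesssim e^{-c'(\mu/m)^d}\qquad(\mu\le\kappa).$$
Integrate this bound up to $\kappa$, and use Hölder's inequality on the event $\Lambda_i>\kappa$:
$$\mathbb E\Lambda_i^s\lesssim m^s+(\mathbb E\Lambda_i^d)^\sigma\,\mathbb P(\Lambda_i>\kappa)^{1-\sigma}\lesssim m^s\Big(1+(\kappa/m)^{(d+s)\sigma}e^{-c(\kappa/m)^d}\Big)\lesssim m^s .$$
Thus $m^s\gtrsim\Gamma w_i^{\sigma^2}$, and (7) implies (6).

*Step 2: the upward link is affordable.* Let $j\ge i$ and $Y\ge2^{j+2}$. Players with popularity above $Y$ have tier at least $i+2$. By (6), the expected number in the definition of admissibility is
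$$\lesssim\lambda^d\sum_{k:\,2^{k+1}>Y}p_kw_k\lesssim\frac{\lambda^d\,w_j^{1-\sigma^2}}{\Gamma\,Y^s}.$$
For a large constant $C$, the choice $Y^s=C\big(w_j^\sigma+\lambda^dw_j^{1-\sigma^2}/\Gamma\big)$ is therefore admissible. Since $\lambda^d\asymp w_j^\sigma A_{j+2}$,
$$(Y\lambda)^s\lesssim w_j^{\sigma+\sigma^2}A_{j+2}^\sigma+w_j^{1+\sigma}\,\frac{A_{j+2}^{1+\sigma}}\Gamma .$$
Substituting in (4) gives
$$A_j\le C_2\Big(\Gamma+A_{j+2}^\sigma+\frac{A_{j+2}^{1+\sigma}}\Gamma\Big)\qquad(j\ge i). \tag{8}$$

*Step 3: downward induction.* If $A_{j+2}\le2C_2\Gamma$, then (8) gives $A_j\le C_2\Gamma+O(\Gamma^\sigma)$. This is at most $2C_2\Gamma$ unless $\Gamma\lesssim1$. Since $A_j\to0$, the induction can start at a large $j$. It ends with $A_i\le2C_2\Gamma$. ∎

**Proof of Theorem 1.** By Proposition 7 and Markov's inequality, there is a constant $K$ such that $\mathbb P(\Lambda_j\le K2^{j\sigma})\ge1/2$. If $w_j^{1+\sigma}\le cN$, then $K2^{j\sigma}<L/2^j$. It follows that $F_j(K2^{j\sigma})\ge1/2$, and so
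$$\sum_{k\ge j}p_kw_k\gtrsim w_j^{-\sigma}.$$
By (1), for a large constant $b$ the tiers $k\ge j+b$ supply at most half of this lower bound. The remaining tiers have $w_k\lesssim w_j$. Hence $P_j\gtrsim w_j^{-1-\sigma}=2^{-j(d+s)}$. ∎

## Appendix 6 - Degree distribution and link lengths

Disregard any four or fewer players. For every tier $i$, point $x$ and radius $r\lesssim L$,
$$\mathbb P\big(\text{no remaining player of tier}\ge i\text{ lies in }B(x,r)\big)\lesssim\exp\big(-cr^d/w_i^{1+\sigma}\big). \tag{9}$$
This follows from Theorem 1 if $w_i^{1+\sigma}$ is at most a small constant times $N$, and it is trivial otherwise.

**Out-degrees.** Let $u$ play an occupied tier $j$, and let $D_u$ be its out-degree. Take $Y=2^{j+2}$ in Lemma 5. By (9), $\mathbb P(\Psi_i\ge\mu)\lesssim\exp(-c\mu^d/w_i^\sigma)$. With $q=2$, the inner sum in the lemma is $\lesssim w_i^{\sigma^2}$, and the first term is $\lesssim w_j^{\sigma+\sigma^2}$. Also, $D_u$ is at most $W_u/2^{js}$ plus the number of players within distance $2^j$. Therefore
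$$\|W_u\|_2\lesssim w_j^{1+\sigma},\qquad\|D_u\|_2\lesssim w_j. \tag{10}$$
The expected average out-degree is $\lesssim\sum_jp_jw_j\lesssim1$. By Markov's inequality, the expected fraction of players with out-degree at least $k$ is
$$\lesssim\sum_jw_j^{-1-\sigma}\min\{1,w_j^2/k^2\}\lesssim k^{-1-\sigma}. \tag{11}$$

For the converse, let $j\ge2$ be occupied. Lemma 1 with $i=0$, $\mu=\mu_0$ and $r=2^j\mu_0$ gives
$$\mathbb E_{u,j}\#\{\text{links of }u\text{ of length}\ge2^j\mu_0/4\}\gtrsim w_j. \tag{12}$$
By (10) and the Paley–Zygmund inequality, $D_u\ge cw_j$ with probability $\gtrsim1$. Take the least $j\ge2$ with $cw_j\ge k$. The expected fraction of players with out-degree at least $k$ is then $\gtrsim P_j\gtrsim k^{-1-\sigma}$, in the range stated in Theorem 2(a).

**Links are local.** Let $R_u$ be the distance from $u$ to the nearest player of tier at least $j_u+2$, or $\Delta$ if there is none.

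**Lemma 8.** *Every link $u\to v$ satisfies $|u-v|\le R_u(1+y_v/y_u)$.*

*Proof.* We may assume that $|u-v|>R_u$, so that this nearest player $z$ exists. As $y_z>2y_u$, the player $z$ covers all $t$ with $|t-u|\ge R_u$. If $v$ covered no other player, replacing $v$ by $z$ would give a cheaper cover. So $v$ covers some $t$ with $|t-u|<R_u$, and then $|v-t|<R_uy_v/y_u$. ∎

**In-degrees.** Let $v$ have tier $i$, and let $n_j(v)$ count its incoming links from tier $j$. Put $\theta=\max\{1,w_i/w_j\}$. By Lemma 8, such a link from $u$ requires $|u-v|^d\lesssim\theta R_u^d$.

Fix up to three distinct players of tier $j$, together with their positions and that of $v$. By (9), applied to the one farthest from $v$, the probability that they all link to $v$ is
$$\lesssim\prod_u\exp\Big(-\frac{c|u-v|^d}{\theta w_j^{1+\sigma}}\Big).$$
Integrate over the positions and sum over the players. For $q\le3$, the $q$-th factorial moment of $n_j(v)$ is $\lesssim(p_jw_j^{1+\sigma}\theta)^q\lesssim\theta^q$. Hence $\|n_j(v)\|_3\lesssim\theta$.

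The number of links into $v$ from tiers $j\le i$ thus has $L^2$ norm $\lesssim w_i$, and the calculation (11) applies to it. For the other links, choose $v$ uniformly at random and put $X_j=n_j(v)\mathbf 1\{j>j_v\}$. Then $\mathbb EX_j^3\lesssim1$, and $\mathbb EX_j\lesssim p_jw_j\lesssim w_j^{-\sigma}$ by (10). Cauchy–Schwarz gives $\mathbb EX_j^2\lesssim w_j^{-\sigma/2}$. So $\sum_jX_j$ has bounded $L^2$ norm, and its tail is $O(k^{-2})$.

The undirected degree lies between the out-degree and the sum of the out-degree and in-degree. This proves Theorem 2(a).

**Link lengths.** Take the least $j\ge2$ with $2^j\mu_0/4\ge\ell$. By (12), the expected number of links per player of length at least $\ell$ is $\gtrsim P_jw_j\gtrsim\ell^{-s}$, in the stated range.

For the upper bound, use (1) and (10). The tiers with $2^j\ge\ell$ contribute $\lesssim\sum_{2^j\ge\ell}p_jw_j\lesssim\ell^{-s}$ in total. Each of the $O(\ln 2\ell)$ lower tiers contributes $\lesssim p_jw_j^{1+\sigma}/\ell^s\lesssim\ell^{-s}$. This proves Theorem 2(b). ∎

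## Appendix 7 - Clustering

Let $k_0$ be as in Proposition 4, put $\delta=\mu_0/100$, and fix a unit vector $e$. Call an ordered triple $(t,a,b)$ of distinct players of tier $k_0$ *good* if:

- the ratios $y_t/2^{k_0}$, $y_a/2^{k_0}$ and $y_b/2^{k_0}$ lie in $[1,1.01]$, $[1.4,1.41]$ and $[1.9,1.91]$, respectively;
- $a$ is within $\delta/10$ of $t+10\delta e$, and $b$ is within $\delta/10$ of $t+11\delta e$;
- no other player $v$ has $\varphi_v(t)\le100\delta$.

In a good triple, $b$ is the closest other player to $t$, because $11.1/1.9<9.9/1.41$. So $b$ must buy $b\to t$. Likewise $a$ is the closest other player to $b$, since $|a-b|\le1.2\delta$ and every outsider has $\varphi_v(b)>88\delta$. So $a$ must buy $a\to b$.

The player $a$ alone is a cover for $t$. It covers $a$ and $b$. It also covers every outsider, whose distance $r$ from $t$ exceeds $100\delta$, because $(r+10.1\delta)/1.4<r/1.01$. As $a$ is nearest to $t$ on the torus, this is $t$'s cheapest cover. The three players therefore form a triangle.

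The third condition has conditional probability at least $1/2$. The expected number of good triples is thus
$$\gtrsim(Np_{k_0}-2)^3\,(\delta^d/N)^2\gtrsim N,$$
and each $t$ starts at most one of them. By Theorem 2(a), the expected number of players of degree above $K$ is $O(N/K)$. For a large constant $K$, the expected number of players that lie in a triangle and have degree at most $K$ is therefore $\gtrsim N$. Each has local clustering at least $2/K^2$. This proves Theorem 2(c). ∎

## Appendix 8 - Length of greedy routes

Put $\rho_j=(Kw_j^{1+\sigma}\ln N)^{1/d}$. By (1), the highest occupied tier is $J=O(\log N)$. For suitable constants $K$ and $K'$, the following hold with probability $1-O(1/N)$.

1. Every player $u$ has $R_u\le\rho_{j_u}$. This follows from (9).
2. For every player and every $j\le J$, at most $K'\ln N$ players of tier at least $j-2$ lie within distance $8\rho_j$ of it. This follows from (1) and the Chernoff bound.
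3. All distances between players are at least $N^{-2}$.

These events depend only on the tiers and positions. Condition on tiers and positions for which they hold. The variables $U_v$ remain independent and uniform.

Fix a destination $t$ and a directed path along which $\varphi_u(t)$ strictly decreases. Call $u$ *near* if $|u-t|\le8\rho_{j_u}$, and *far* otherwise. By property 2, there are $O(\log^2N)$ near players. By property 3, the nonzero values of $\varphi_u(t)$ lie in $O(\log N)$ intervals of the form $[2^b,2^{b+1})$. Remove the near players from the path, and cut it also wherever the interval changes. This leaves $O(\log^2N)$ *runs*, each consisting of far players with remoteness in a single interval. It suffices to show that every run has length $O(\log N)$.

Consider a step $u\to v$ inside a run, and put $\rho=\rho_{j_u}<|u-t|/8$. If $y_v\ge4y_u$, then Lemma 8 gives
$$\varphi_v(t)\le\frac{|u-t|+\rho}{y_v}+\frac\rho{y_u}\le\frac{13}{32}\,\varphi_u(t),$$
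which is impossible inside one interval. So $y_v<4y_u$, and Lemma 8 gives $|u-v|\le5\rho$. Then $|v-t|\ge\frac38|u-t|$. Since $v$ is closer to $t$ than $u$ is, $y_v>\frac38y_u$, and so $j_v\ge j_u-2$.

By property 2, $v$ is one of at most $K'\ln N$ candidates determined by $u$ and the conditioning. There are thus at most $N(K'\ln N)^m$ candidate sequences of $m$ distinct players. For each sequence, the numbers
$$\log_2\varphi_v(t)=\log_2|v-t|-j_v-U_v$$
are independent, with densities at most 1. The probability that they are decreasing and all lie in a given unit interval is at most $1/m!$.

Take a union bound over destinations, intervals and sequences. The probability that some run has at least $m$ players is
$$\lesssim N^2\ln N\,\Big(\frac{eK'\ln N}m\Big)^m .$$
This is $O(1/N)$ when $m$ is a large constant multiple of $\ln N$, which proves Theorem 2(d). ∎
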